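\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}

\title{Evolution Laws of Two-Layer Linear Networks\\ from a Single Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates tuned on narrow networks often remain good for wide ones under the maximal update parametrization ($\mu$P). In support of a landscape explanation of this fact, \citet{noci2024} proved that gradient descent on a two-layer linear network reduces to three closed evolution laws, which under $\mu$P do not involve the width. Their proof expands and rescales three matrix products over several pages. The shortest alternative we know stacks the layers and multiplies out a congruence of block matrices. Here we obtain all three laws by squaring one vector: they are the constant, linear and quadratic coefficients of one scalar identity. The argument needs no block matrices and no rescaling of the weights, and it holds for every width, step size and output scale. We also give short proofs of the results that accompany the theorem, and find that their interval for the sharpness at the Edge of Stability reduces to the single value $2/\eta_0$.
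\end{abstract}

\section{Introduction}

Tuning a large neural network is expensive, so one would like to tune a small one and reuse the result. Whether this works depends on how the model is scaled. The best learning rate is observed to be nearly independent of the width under $\mu$P \citep{yang2021,yang2022}, but not under the neural tangent parametrization (NTP) of \citet{jacot2018}. \citet{noci2024} relate this difference to the \emph{sharpness}, the top eigenvalue of the loss Hessian, whose trajectory under $\mu$P is almost the same at all widths in their experiments.

Their main theorem (Thm.~5.1 in their paper) concerns a two-layer linear network. It says that the predictor $w$, the first-layer Gram matrix $e$ and the squared readout norm $v$ obey an explicit closed recursion. The original proof treats these variables separately, with a nine-term expansion and a rescaling for each. A much shorter route is available from \citet{zhang2026}, who show that a gradient step acts on the Gram matrix of the stacked layers by a congruence. The laws then follow by matching normalizations and expanding a product of three block matrices.

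In this note we replace that matrix calculation by a scalar one. Our contributions are as follows.
\begin{itemize}
\item We encode $(w,e,v)$ as the coefficients of one quadratic polynomial (Sec.~\ref{sec:poly}) and prove the full theorem by expanding one square (Thm.~\ref{thm:laws}). The proof is App.~\ref{app:laws}, and it uses no other result.
\item We reprove the Gauss--Newton bound without forming the blocks of the Hessian (Lemma~\ref{lem:gn}).
\item We determine the sharpness at the Edge of Stability (EoS) exactly, which removes the eigenvalue perturbation estimates from the original argument (Prop.~\ref{prop:eos}).
\end{itemize}
Sec.~\ref{sec:discussion} compares the three proofs of the theorem. Earlier work is reviewed in App.~\ref{app:related}.

\section{Background and Definitions}
\label{sec:background}

We work in the setting of \citet[Sec.~5]{noci2024}. The network has input dimension $D$, width $N$, output scale $\gamma>0$, and weights $E\in\R^{D\times N}$ and $V\in\R^N$. For a target $w_*\in\R^D$, the loss and the latent variables are
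\begin{equation}
\label{eq:model}
\Ls(E,V)=\frac12\|w-w_*\|^2,\qquad
w=\frac{EV}{\gamma\sqrt{ND}},\qquad
e=\frac{EE^\top}{ND},\qquad
v=\frac{V^\top V}{ND}.
\end{equation}
Both layers are trained by gradient descent (GD) with step size $\eta_0\gamma^2$, where $\eta_0>0$. A superscript $+$ marks the value after one step. The sharpness is $\lambda_{\max}[\gamma^2\nabla^2\Ls]$.

\paragraph{Parametrizations.} NTP is the choice $\gamma=1$, and $\mu$P is the choice $\gamma=\sqrt N$. We abbreviate
\[
c:=\frac{\gamma}{\sqrt{ND}},\qquad \kappa:=c^2=\frac{\gamma^2}{ND},\qquad g:=\eta_0(w-w_*).
\]

\section{The Latent State as a Polynomial}
\label{sec:poly}

For a test input $x\in\R^D$, consider the squared distance between the readout $V$ and the scaled hidden features $cE^\top x$:
\begin{equation}
\label{eq:p}
p(x):=\frac{\|V-cE^\top x\|^2}{ND}=v-2\kappa\,w^\top x+\kappa\,x^\top e\,x .
\end{equation}
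The variables $v$, $w$ and $e$ appear in degrees zero, one and two. Knowing $p$ is therefore the same as knowing the latent state.

\medskip\noindent
\textit{\textbf{Observation}: after a gradient step, the vector inside the norm is still a multiple of the old readout minus the old features of some input. Hence the old latent state determines the new polynomial.}

\medskip\noindent
The multiple is $1+\kappa g^\top x$ and the input is $g+x$. Substituting these two expressions gives the theorem below.

\section{Dynamics and Edge of Stability}
\label{sec:results}

\begin{theorem}[Evolution Laws; {\citealp[Thm.~5.1]{noci2024}}]
\label{thm:laws}
For all $N,D,\gamma,\eta_0,w_*$ and all weights $(E,V)$, a GD step of size $\eta_0\gamma^2$ on the loss in Eq.~\ref{eq:model} gives
\begin{align*}
w^+&=w-(vI_D+e)\,g+\kappa\,(w^\top g)\,g,\\
e^+&=e-\kappa\,(gw^\top+wg^\top)+\kappa\,v\,gg^\top,\\
v^+&=v-2\kappa\,w^\top g+\kappa\,g^\top e\,g,
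\end{align*}
where $g=\eta_0(w-w_*)$ and $\kappa=\gamma^2/(ND)$. In particular, the recursion for $(w,e,v)$ is closed.
\end{theorem}

These are the original equations with the residual $w-w_*$ left in factored form. The proof is in App.~\ref{app:laws}. To draw conclusions about curvature, we next connect the latent variables to the Hessian.

\begin{lemma}[GN bound; {\citealp[Lemma~5.2]{noci2024}}]
\label{lem:gn}
Let $K$ be the Jacobian of $\gamma w$ with respect to $(E,V)$, and let $\Theta=KK^\top$ be the neural tangent kernel. Then $\Theta=e+vI_D$ and
\[
\bigl|\lambda_{\max}[\gamma^2\nabla^2\Ls(E,V)]-\lambda_{\max}[\Theta]\bigr|\le c\,\|w-w_*\|.
\]
\end{lemma}

Every latent state with $w=w_*$ is a fixed point. As in \citet[App.~C.2.2]{noci2024}, we say that it is \emph{at the Edge of Stability} if the Jacobian of the latent map has all its eigenvalues in $[-1,1]$ and one of them is $-1$.\footnote{It would not be enough to ask for an eigenvalue of modulus one, since $+1$ is an eigenvalue at every such point.}

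\begin{proposition}[EoS]
\label{prop:eos}
Let $(E_*,V_*)$ be a global minimizer of $\Ls$. Its latent state is at the Edge of Stability if and only if
\[
\lambda_{\max}[\gamma^2\nabla^2\Ls(E_*,V_*)]=\frac{2}{\eta_0}.
\]
\end{proposition}

This sharpens Prop.~5.3 of \citet{noci2024}, which places the sharpness in the interval $[2/\eta_0,\;2/\eta_0+\eta_0\kappa\|w_*\|^2]$.

\paragraph{Implications for NTP.} The width enters Thm.~\ref{thm:laws} only through $\kappa$. Under NTP, $\kappa=1/(ND)$ tends to zero as $N$ grows. The limiting map leaves $e$ and $v$ fixed, and hence also $\Theta$, and it acts linearly on the residual.

\paragraph{Implications for $\mu$P.} Here $\kappa=1/D$ at every width, so networks of different widths differ only in their starting points.

\begin{corollary}[{\citealp[Cor.~5.4]{noci2024}}]
\label{cor:mup}
Under $\mu$P, the map $(w,e,v)\mapsto(w^+,e^+,v^+)$ does not depend on $N$. If the initial weights are independent standard Gaussians, each coordinate of the initial latent state has mean squared distance at most $2/(ND)$ from the corresponding coordinate of $(0,\,I_D/D,\,1/D)$.
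\end{corollary}

\section{Discussion \& Conclusions}
\label{sec:discussion}

\textbf{On the original proof.} \citet[App.~C.2]{noci2024} expand $E^+V^+$, $(V^+)^\top V^+$ and $E^+(E^+)^\top$ into 27 terms, and then normalize each recursion separately. One expansion replaces these six calculations. The factor $c$ in Eq.~\ref{eq:p} makes the laws come out already normalized.

\medskip\noindent
\textbf{On the covariance proof.} In the present notation, the identity of \citet[Sec.~3]{zhang2026} reads
\[
\Sigma^+=M\Sigma M,\qquad
\Sigma=\begin{pmatrix}e&cw\\ cw^\top&v\end{pmatrix},\qquad
M=\begin{pmatrix}I_D&-cg\\ -cg^\top&1\end{pmatrix}.
\]
To prove Thm.~\ref{thm:laws} this way, one stacks the weights, writes the step as multiplication by $M$, identifies the blocks of $\Sigma$, and carries out two block multiplications. Our proof builds none of these matrices. It uses only the formula for $\|a-b\|^2$, and sorting scalar terms by degree separates the three laws.

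\medskip\noindent
\textbf{Other losses and scalings.} The proof never uses the particular form of $g$. It applies to any differentiable loss $\ell(w)$ with $g=\eta_0\nabla\ell(w)$, as does the congruence. For instance, general data $(X,Y)$ give $g=\eta_0X^\top(Xw-Y)$, and the batch and step size may change at each step. Replacing both $ND$ and $\gamma$ by $1$ gives the laws for the standard parametrization \citep[App.~C.3]{noci2024}.

\medskip\noindent
\textbf{Limitations.} The saving over the original proof is large, while the saving over the covariance proof is modest and lies in the calculation. Indeed $p(x)=z^\top\Sigma z$ for $z=(-cx,1)$, so our scalar identity is equivalent to the congruence, and we claim no new mechanism for the closure. If one wants closure without the explicit laws, the congruence is just as quick. Finally, Prop.~\ref{prop:eos} describes minimizers at the Edge of Stability and does not assert that GD converges to one.

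\appendix

\section{Related works}
\label{app:related}

\paragraph{Closure on second moments.} Riccati equations for the gradient flow of two-layer linear networks go back to \citet{fukumizu1998} and were developed by \citet{tarmoun2021} and \citet{braun2022}. \citet[App.~F.1]{bordelon2022} close the infinite-width flow on the predictions and two kernels, the continuous-time counterparts of $(w,e,v)$. Stacking the two factors is also a standard device in matrix factorization; see \citet[Sec.~3.1]{park2016}. The closest work to this note is \citet{zhang2026}, whose finite-step congruence covers general losses and several outputs, and implies Thm.~\ref{thm:laws} as described in Sec.~\ref{sec:discussion}. Encoding a Gram matrix by a quadratic polynomial is classical, and is familiar from the discriminant proof of the Cauchy--Schwarz inequality. Our contribution is to use this encoding to derive the laws.

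\paragraph{Finite steps and the Edge of Stability.} \citet{cohen2021} documented that the sharpness under GD tends to hover near two divided by the step size. For a linear network trained on one example, \citet{lewkowycz2020} and \citet{kalra2023} reduce GD to a map in two variables. The latter work also finds the stability threshold on the line of zero-loss fixed points, which is the one-example case of Prop.~\ref{prop:eos}. For many examples, \citet[Sec.~4]{li2022} give the exact update of the residual, including the term of second order in the step size.

\section{Analysis of the Two-Layer Linear Network}

\subsection{Proof of Thm.~\ref{thm:laws}}
\label{app:laws}

\begin{proof}
Since $EV/(ND)=cw$, for all $s\in\R$ and $y\in\R^D$ we have
\begin{equation}
\label{eq:square}
\frac{\|sV-cE^\top y\|^2}{ND}=s^2v-2\kappa\,s\,w^\top y+\kappa\,y^\top e\,y .
\end{equation}
By the chain rule, the GD step is $E^+=E-c\,gV^\top$ and $V^+=V-cE^\top g$. Hence, for every $x\in\R^D$,
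\[
V^+-c(E^+)^\top x=(1+\kappa g^\top x)\,V-cE^\top(g+x).
\]
Apply Eq.~\ref{eq:square} to both sides, with the new weights on the left and the old weights on the right, and sort by degree in $x$:
\begin{align*}
v^+-2\kappa\,x^\top w^++\kappa\,x^\top e^+x
&=(1+\kappa g^\top x)^2v-2\kappa(1+\kappa g^\top x)\,w^\top(g+x)+\kappa(g+x)^\top e\,(g+x)\\
&=\bigl[v-2\kappa\,w^\top g+\kappa\,g^\top e\,g\bigr]\\
&\quad-2\kappa\,x^\top\bigl[w-(vI_D+e)g+\kappa(w^\top g)g\bigr]\\
&\quad+\kappa\,x^\top\bigl[e-\kappa(gw^\top+wg^\top)+\kappa\,v\,gg^\top\bigr]x .
\end{align*}
Both $e^+$ and the last bracket are symmetric, and $\kappa>0$. Comparing coefficients shows that the three brackets are $v^+$, $w^+$ and $e^+$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gn}}

\begin{proof}
For a direction $(A,b)\in\R^{D\times N}\times\R^N$ and a vector $x\in\R^D$,
\[
K(A,b)=\frac{AV+Eb}{\sqrt{ND}},\qquad K^\top x=\frac{(xV^\top,\,E^\top x)}{\sqrt{ND}},
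\]
so $KK^\top x=vx+ex$. Differentiating the loss twice along the same direction gives
\[
\frac{d^2}{dt^2}\Big|_{t=0}\gamma^2\Ls(E+tA,V+tb)=\|K(A,b)\|^2+2c\,(w-w_*)^\top Ab .
\]
On the unit sphere $\|A\|_F^2+\|b\|^2=1$ we have $2\|Ab\|\le1$, so the last term is at most $c\|w-w_*\|$ in absolute value. The maximum of the left side over this sphere is the sharpness. The maximum of $\|K(A,b)\|^2$ is $\lambda_{\max}[K^\top K]=\lambda_{\max}[\Theta]$. The bound follows.
\end{proof}

\subsection{Initialization and proof of Cor.~\ref{cor:mup}}

\begin{proof}
The first claim is Thm.~\ref{thm:laws} with $\kappa=1/D$. At initialization, each coordinate of $EV$, $EE^\top$ and $V^\top V$ is a sum of $N$ independent terms. Each term is either the square of a standard Gaussian (mean $1$, variance $2$) or the product of two independent ones (mean $0$, variance $1$). With $\gamma=\sqrt N$, the latent state therefore has mean $(0,I_D/D,1/D)$, and
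\[
\operatorname{Var}w_i=\frac1{ND},\qquad
\operatorname{Var}e_{ij}=\frac{1+\delta_{ij}}{ND^2},\qquad
\operatorname{Var}v=\frac{2}{ND^2}.
\]
Each of these is at most $2/(ND)$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:eos}}

\begin{proof}
Zero loss is attainable, so $w=w_*$ at a global minimizer. Put $r=w-w_*$. The first law of Thm.~\ref{thm:laws} becomes
\[
r^+=(I_D-\eta_0\Theta)\,r+\eta_0^2\kappa\,(w^\top r)\,r .
\]
The last term is $O(\|r\|^2)$, and every state with $r=0$ is fixed. In the coordinates $(r,(e,v))$, the Jacobian at the minimizer is thus
\[
\begin{pmatrix}I_D-\eta_0\Theta_*&0\\ \ast&I\end{pmatrix},
\]
where $\Theta_*\succeq0$ is the kernel at $(E_*,V_*)$. Its eigenvalues are real and at most $1$, and the smallest is $1-\eta_0\lambda_{\max}[\Theta_*]$. So the state is at the Edge of Stability exactly when $\lambda_{\max}[\Theta_*]=2/\eta_0$. By Lemma~\ref{lem:gn} with $w=w_*$, this eigenvalue is the sharpness.
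\end{proof}

\paragraph{Note.} The Jacobian in \citet[App.~C.2.2]{noci2024} contains an additional rank-one term $\eta_0^2\kappa\,w_*w_*^\top$, which is the source of their interval. That term should be absent, because $(w^\top r)\,r$ has zero derivative at $r=0$. Their conclusion remains valid, since $2/\eta_0$ is the left endpoint of the interval.

\end{document}
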